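# The Cost of Non-Gaussian Time-Varying Confounders in Short Panels: From Root-$N$ to Logarithmic Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imbens, Kallus and Mao (2021) estimate the average effect on the treated at rate $\sqrt N$ in short panels with autoregressive unmeasured confounders. They require past shocks to have linear regressions on the current confounders, as Gaussian shocks do. We determine the cost of removing this requirement. We impose counterparts of their rank conditions, i.i.d. sub-Gaussian errors, and a propensity score of smoothness $s$ bounded away from zero and one. The shocks are independent, and each has a Gaussian density times a factor of smoothness $\beta$ that is bounded above and below. With one confounder, the effect remains identified, although no bridge function need exist. For fixed numbers of periods, $T_0$ of them before treatment, its minimax error is of exact order
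$$(\log N)^{-\{s+(T_0+1)\beta\}/2}.$$
The lower bound holds for any number of confounders, next to every Gaussian model in the interior of the class whose assignment rule includes Gaussian noise. It rules out all polynomial rates when $T_0=o(\sqrt{\log N})$, however many post-treatment periods there are. With two or more confounders, we construct examples in the same class where identification fails.

## 1 Introduction

Units often select into treatment on a latent state that changes over time, such as the persistent component of a worker's earnings. Imbens, Kallus and Mao (2021), henceforth IKM, show that a few periods of panel data can remove this kind of confounding. They find a linear function of the pre-treatment outcomes, called a bridge function, that has the same regression on the latent state as the counterfactual outcome. They learn it from the post-treatment outcomes of the controls. The resulting estimator is $\sqrt N$-consistent with a fixed number of periods.

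When the confounders are constant over time, this argument needs no distributional assumption. When they follow an autoregression, it needs one: past shocks must have *linear* regressions on the current state (IKM, Lemma 6, first condition). Gaussian shocks satisfy this condition, but persistent earnings shocks, for example, appear to be far from Gaussian (Arellano, Blundell and Bonhomme, 2017). In their Appendix D, IKM suggest that nonparametric bridge estimators may handle the general case, and they leave inference open. One might hope that linearity is only a convenience, since the target is a single mean and the model is otherwise linear.

In this paper, we show that it is not. We work in a class with independent shocks whose densities are comparable to Gaussian ones, i.i.d. sub-Gaussian errors, strict overlap, and rank conditions that hold with a margin. We obtain three results for this class.

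First, we prove a lower bound. Suppose the shock densities have smoothness $\beta$ and the propensity score has smoothness $s$. With a fixed number of periods, no estimator has worst-case error of smaller order than $(\log N)^{-\nu/2}$, where
$$\nu=s+(T_0+1)\beta .$$
The bound holds even if the loadings, transition matrices and error distribution are known. The construction puts a small, fast oscillation on each shock density and on the propensity score. Gaussian errors hide each oscillation. But the current state is a sum of the shocks, so the phases can be made to cancel, and the product of all $T_0+2$ oscillations has a part that does not oscillate. That part conceals a change in the counterfactual mean.

Second, we show that the bound is attained with one confounder, when all coefficients and distributions are unknown. The class contains models with no bridge function, linear or otherwise, and in which completeness fails. The upper bound therefore rests on a different identification argument.

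Third, with two or more confounders, we exhibit a randomized experiment and a confounded study in the class that have the same distribution of observables and different counterfactual means.

Section 2 describes the model and earlier work. Section 3 treats identification, and Section 4 derives the minimax rate. Section 5 discusses the scope of the results, and Section 6 concludes. All proofs are in the appendix.

## 2 Problem Setup

We observe $N$ i.i.d. units in periods $t=-T_0,\dots,T_1$. Units with $A=1$ are treated from period $0$ onward, and units with $A=0$ are never treated. The only difficult part of the period-$0$ average effect on the treated is the counterfactual mean
$$\gamma^*=\mathbb E[Y_0(0)\mid A=1]=\frac{\mathbb E[Y_0(0)]-\mathbb E[(1-A)Y_0]}{\mathbb P(A=1)}.\tag{1}$$

**Assumption 1 (Autoregressive Confounders).** For confounders $U_t\in\mathbb R^r$, with $T_0,T_1\ge r\geq 1$,
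$$Y_t(0)=b_t+V_t^\top U_t+\epsilon_t,\qquad U_{-T_0}=\xi_{-T_0},\qquad U_t=\Gamma_{t-1}U_{t-1}+\xi_t\quad(t>-T_0).$$
The shocks $\xi_t$ and errors $\epsilon_t$ are mutually independent. The errors are identically distributed with mean zero. Given all shocks and errors, the probability that $A=0$ is $\pi(U_0)$.

This is a special case of IKM's Assumption 3, with an intercept as the only covariate, and it satisfies the independence conditions of their Theorem 5. We do not center the shocks, because their means can be absorbed into $b_t$ and $\pi$.

The data for one unit are
$$O=\big(A,\;Y_{\rm pre},\;(1-A)Y_0,\;(1-A)Y_{\rm post}\big),$$
where $Y_{\rm pre}=(Y_t:t<0)$ and $Y_{\rm post}=(Y_t:t>0)$. The treated potential outcomes are unrestricted. They can be set to zero in all our examples, so leaving them out of $O$ costs nothing.

**Notation.** Let $\mathcal F$ denote the Fourier transform, and call the support of $\mathcal Fu$ the spectrum of $u$. Fix a real, even Schwartz kernel whose transform equals one on the ball of radius $1/2$ and vanishes outside the unit ball. Let $K_n$ be convolution with this kernel at bandwidth $1/n$. For $\alpha\ge0$, define
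$$\|u\|_{(\alpha)}=\|u\|_\infty+\sup_{n\ge1}n^\alpha\|u-K_nu\|_\infty .$$
For $\alpha>0$ this is the Hölder–Zygmund norm, which is equivalent to the Hölder norm when $\alpha$ is not an integer. For $\alpha=0$ it is equivalent to the supremum norm.

**Assumption 2 (Regularity).** For given $s,\beta\ge0$ and $L\geq 3$:

1. Each $\xi_t$ has density $g_t$ with respect to a normal law $\mathcal N(0,\Sigma_t)$, with $g_t\ge1/L$ and $\|g_t\|_{(\beta)}\le L$.
2. We have $1/L\le\pi\le1-1/L$ and $\|\pi\|_{(s)}\le L$.
3. The norms $|V_t|$ and the singular values of $\Gamma_t$ and $\Sigma_t$ lie in $[1/L,L]$. Also $|b_t|\le L$ and $\mathbb E\exp(\epsilon_t^2/L)\le L$.
4. The matrix $\operatorname{Cov}(Y_{\rm pre},U_0\mid A=0)$ has $r$-th singular value at least $1/L$. So does the matrix with rows $V_t^\top\Gamma_{t-1}\cdots\Gamma_0$, $t=1,\dots,T_1$.

We write $\mathcal M_r(s,\beta,L)$ for the set of models $P$ that satisfy both assumptions. Condition 4 is the quantitative counterpart of IKM's two rank conditions. It keeps the $r$-th singular value of $\operatorname{Cov}(Y_{\rm post},Y_{\rm pre}\mid A=0)$ at least $L^{-2}$, so their linear moment equations are never weak.

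### 2.1 Special Example: Gaussian Designs

**Definition 1 (Gaussian Designs).** A model in $\mathcal M_r(s,\beta,L)$ is a *Gaussian design* if $g_t\equiv1$ for all $t$, the errors are normal with variance at least $1/L$, and
$$\pi(u)=\mathbb E\,\psi(u+G),\qquad G\sim\mathcal N(0,I/L),$$
for some measurable $\psi:\mathbb R^r\to[0,1]$.

The last requirement says that units select on a noisy reading of their state. Constant propensity scores qualify.

In a Gaussian design, $\mathbb E[Y_{\rm pre}\mid U_0,A=0]$ is affine in $U_0$, and its slope has rank $r$ by condition 4. Hence an affine function $h$ solves the bridge equation
$$\mathbb E[Y_0(0)-h(Y_{\rm pre})\mid U_0,A=0]=0,\tag{2}$$
and IKM's method estimates $\gamma^*$ at rate $\sqrt N$.

The class $\mathcal M_r(s,\beta,3)$ contains a Gaussian design for all $T_0,T_1\ge r$. For $r=1$, take $b_t=0$, $V_t=\Gamma_t=\Sigma_t=1$, standard normal errors and $\pi=1/2$. For $r\ge2$, take the reference model in the proof of Theorem 2.

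### 2.2 Existing Results and Their Limitations

**Nonparametric Bridge Functions.** Miao, Geng and Tchetgen Tchetgen (2018) and Deaner (2018) identify causal effects from solutions to equations like (2). Kallus, Mao and Uehara (2021) and Bennett et al. (2022) allow nonunique solutions, and the latter obtain $\sqrt N$ inference under a strong identification condition. These results assume that suitable solutions exist. They do not say whether the autoregressive model provides them.

**Completeness.** Ishimaru (2026) identifies effects on the treated in nonlinear panels, including hidden Markov models, when pre-treatment outcomes are complete for the latent state. The pre-treatment outcomes also resemble shadow variables for outcome-dependent missingness. That literature uses parametric models (Tang, Little and Raghunathan, 2003), completeness (D'Haultfœuille, 2010), or an integral equation like (2) (Li, Miao and Tchetgen Tchetgen, 2021). We borrow its basic observation that selection on a variable leaves conditional distributions given that variable unchanged.

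**Lower Bounds.** Smucler, Robins and Rotnitzky (2025) rule out uniformly consistent estimation in broad proximal models, using laws under which the two proxies are nearly independent. Condition 4 excludes such laws. Our construction combines two other ideas. Gaussian noise hides high frequencies, which produces logarithmic rates in density deconvolution (Carroll and Hall, 1988; Fan, 1991). Aligned perturbations of two nuisance functions can move a functional, which produces lower bounds in missing data models (Robins and Ritov, 1997; Robins et al., 2009). Here the alignment involves $T_0+2$ functions of different variables, and the autoregression supplies it.

**Repeated Measurements.** Our upper bound starts from the argument of Kotlarski (1967). Evdokimov and White (2012), Gassiat, Le Corff and Lehéricy (2022), and Capitao-Miniconi, Gassiat and Lehéricy (2024) treat repeated measurements when characteristic functions may vanish. We prove the quantitative version that we need.

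**Summary.** To our knowledge, earlier work gives no minimax rate for $\gamma^*$ under Assumption 1. It also does not decide identification in this model when both bridge functions and completeness are unavailable.

## 3 Identification without Bridge Functions

We first observe that an arbitrarily small, smooth change to one shock can destroy every bridge function.

**Proposition 1.** *Let $P_0$ be a Gaussian design in $\mathcal M_1(s,\beta,L_0)$, and let $L>L_0$ and $\delta>0$. There is a model in $\mathcal M_1(s,\beta,L)$ that differs from $P_0$ only in $g_0$, has $\|g_0-1\|_{(\beta)}\le\delta$, and admits no integrable solution to (2). In this model, $\mathbb E[\cos(\omega'U_0)\mid Y_{\rm pre}]=0$ for some $\omega'>0$, so bounded completeness also fails.*

To obtain identification anyway, let $r=1$ and write $S_t=b_t+V_tU_t$ for the outcome without its error. Then
$$S_0=\rho S_{-1}+\eta,\qquad \rho=V_0\Gamma_{-1}/V_{-1},$$
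where $\eta=b_0-\rho b_{-1}+V_0\xi_0$ is independent of $S_{-1}$. Consequently
$$\mathbb E[Y_0(0)]=\rho\,\mathbb E[Y_{-1}]+\mathbb E[\eta],\tag{3}$$
and it suffices to learn $\rho$ and $\mathbb E[\eta]$.

Let $p$ and $f$ be the densities of $S_{-1}$ and $\eta$, and put $q(y)=\pi((y-b_0)/V_0)$. On the event $A=0$, the pair $(S_{-1},S_0)$ has sub-density
$$p_{\mathcal C}(x,y)=p(x)\,f(y-\rho x)\,q(y).\tag{4}$$

The first step recovers $p$ and $p_{\mathcal C}$. For $z=(z_{-T_0},\dots,z_1)\in\mathbb C^{T_0+2}$, define the observable transform and distance
$$\Phi_P(z)=\Big(\mathbb E\big[(1-A)e^{\sum_{t\le1}z_tY_t}\big],\ \mathbb E\big[e^{z_{-1}Y_{-1}}\big]\Big),\qquad d_R(\Phi,\Phi')=\sup_{\max_t|z_t|\le R}|\Phi(z)-\Phi'(z)|.$$
In Lemmas 1–3, $P$ and $\tilde P$ are any two models in $\mathcal M_1(s,\beta,L)$. Tildes mark the objects of $\tilde P$, and constants depend only on $(s,\beta,L,T_0)$.

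**Lemma 1.** *There is a constant $C_0$ such that, for all $R\ge C_0$ and all real $u,v$ with $|u|,|v|\le R/C_0$,*
$$|\mathcal F(p-\tilde p)(u)|+|\mathcal F(p_{\mathcal C}-\tilde p_{\mathcal C})(u,v)|\le e^{C_0R^2}\,d_R(\Phi_P,\Phi_{\tilde P}).$$

The second step removes the unknown factor $q$ from (4). We use test functions that integrate to zero at each value of $y$, a property that multiplication by $q(y)$ preserves.

**Definition 2 (Contrasts).** Given constants $(B_l)_{l\ge0}$, a smooth function $m(x,y)$ is a *contrast for $\tilde P$* if it vanishes for $|x|\ge2$, its partial derivatives of order $l$ are bounded by $B_le^{B_l|y|}$ for each $l$, and
$$\int m(x,y)\tilde f(y-\tilde\rho x)\,dx=0\quad\text{for every }y.\tag{5}$$
We write $I_P(m)=\iint m(x,y)f(y-\rho x)\,dx\,dy$, and let $\Delta(P,\tilde P)$ be the supremum of $|I_P(m)|$ over these contrasts.

**Lemma 2.** *The constants $(B_l)$ and $C$ can be chosen so that*
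$$|\rho-\tilde\rho|+\big|\mathbb E[\eta]-\tilde{\mathbb E}[\eta]\big|\le C\,\Delta(P,\tilde P).$$

We fix this choice of $(B_l)$ from now on. The bound is linear in $\Delta$, so removing selection is a well-posed step even though completeness may fail. The two lemmas give identification without any smoothness.

**Theorem 1.** *For every $L$ and all $T_0,T_1\ge1$, two models in $\mathcal M_1(0,0,L)$ with the same law of $O$ have the same $\gamma^*$.*

The restriction to one confounder cannot be dropped.

**Theorem 2.** *Let $r\ge2$, $T_0,T_1\ge r$, $s,\beta\ge0$ and $L\ge4$. Then $\mathcal M_r(s,\beta,L)$ contains two models with the same law of $O$ and different values of $\gamma^*$. They share the same $V_t$, $\Gamma_t$ and standard normal errors, and one of them has $\pi\equiv1/2$.*

In this example, one confounder does not enter the pre-treatment outcomes directly. It is correlated with a confounder that does, which is enough for the rank conditions. That correlation identifies $\gamma^*$ among Gaussian designs, but it fails to do so once the shocks may depart from normality.

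## 4 Minimax Estimation

Our main lower bound applies to every $r$, and it is explicit in the number of periods. Recall that $\nu=s+(T_0+1)\beta$.

**Theorem 3.** *Fix $r$, $s$, $\beta$ and $L>L_0$. There is a constant $C$, depending only on these, with the following property. Let $N\ge3$ and $T_0,T_1\ge r$, and let $P_0$ be any Gaussian design in $\mathcal M_r(s,\beta,L_0)$. Then some $P_1\in\mathcal M_r(s,\beta,L)$, with the same $V_t$, $\Gamma_t$ and error law, satisfies*
$$|\gamma^*(P_1)-\gamma^*(P_0)|\ge\delta_N:=e^{-CT_0^2}(\log N)^{-\nu/2},$$
*and the two laws of $(O_1,\dots,O_N)$ are within $1/N$ in total variation.*

The mechanism is easiest to see for $T_0=r=1$ and $\Gamma_{-1}=1$, where $U_0=\xi_{-1}+\xi_0$. We perturb the two shock densities and $\pi$ by cosines of frequency $k\asymp\sqrt{\log N}$. Their product is
$$\cos(k\xi_{-1})\cos(k\xi_0)\cos(kU_0)=\tfrac14+\text{oscillating terms}.$$
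The errors reduce the oscillating terms to size $e^{-ck^2}$, but the constant survives. If the amplitude of the second cosine varies slowly with $\xi_0$, selection on $U_0$ then looks like selection on the latest shock alone. Such selection cannot be told apart from a change in the law of that shock. Smoothness limits the product of the amplitudes to order $k^{-\nu}$.

**Corollary 1.** *In the setting of Theorem 3:*

1. *Every estimator satisfies $\max_{i\in\{0,1\}}P_i\big(|\hat\gamma-\gamma^*(P_i)|\ge\delta_N/2\big)\ge1/3$.*
2. *Every interval with coverage at least $1-\alpha_0$ throughout $\mathcal M_r(s,\beta,L)$ has length at least $\delta_N$ with $P_0$-probability at least $1-2\alpha_0-1/N$.*
3. *If $T_0=o(\sqrt{\log N})$, then $\delta_N=N^{-o(1)}$, however $T_1$ grows.*

The second statement concerns the Gaussian design itself. An interval that allows for non-Gaussian shocks must be long even when the shocks are exactly Gaussian.

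We now turn to the upper bound for $r=1$. By Lemma 1, the data reveal $p$ and $p_{\mathcal C}$ up to frequencies of order $\sqrt{\log N}$. The next lemma shows that the higher frequencies can do no more harm than they do in Theorem 3.

**Lemma 3.** *There is a constant $C$ such that the following holds for all $k\ge C$. If $|\mathcal F(p-\tilde p)|\le e^{-k}$ on $[-k,k]$ and $|\mathcal F(p_{\mathcal C}-\tilde p_{\mathcal C})|\le e^{-k}$ on $[-k,k]^2$, then $\Delta(P,\tilde P)\le Ck^{-\nu}$.*

The proof divides (4) by $p$ and $q$ using band-limited approximate inverses. These are chosen so that their residuals contain only high frequencies. Every error term is then negligible except those in which the rough parts of $p$, $f$ and the propensity score all meet.

We use a minimum distance estimator. Let $\hat\Phi$ be the sample version of $\Phi_P$, and let $R=c_1\sqrt{\log N}$ for a small constant $c_1>0$. Choose $\hat P\in\mathcal M_1(s,\beta,L)$ to minimize $d_R(\hat\Phi,\Phi_{\hat P})$ up to an error of $N^{-1/2}$, and set
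$$\hat\gamma=\gamma^*(\hat P).\tag{6}$$
For measurability, take the first such model in a fixed countable $d_R$-dense subset of the class.

**Theorem 4.** *Fix $s,\beta,L,T_0,T_1$. For $c_1$ small enough, there is a constant $C$ such that, for all $N\ge3$ and all $P\in\mathcal M_1(s,\beta,L)$,*
$$P\big(|\hat\gamma-\gamma^*|>C(\log N)^{-\nu/2}\big)\le CN^{-1/8}.$$

Thus $\hat\gamma\pm C(\log N)^{-\nu/2}$ has coverage tending to one uniformly over the class. Since $\gamma^*$ is bounded on the class, Theorems 2–4 determine the order of the minimax risk.

**Corollary 2.** *Fix $s,\beta\ge0$, $L\ge4$ and $T_0,T_1\ge r$. As $N\to\infty$,*
$$\inf_{\hat\gamma}\sup_{P\in\mathcal M_r(s,\beta,L)}\mathbb E_P|\hat\gamma-\gamma^*(P)|\asymp\begin{cases}(\log N)^{-\{s+(T_0+1)\beta\}/2},&r=1,\\[2pt]1,&r\ge2.\end{cases}$$

In particular, when $r=1$ and $s=\beta=0$, the effect is identified but has no uniformly consistent estimator.

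## 5 Discussions

**The Value of Additional Periods.** With one confounder, each pre-treatment period adds $\beta/2$ to the exponent. The gain arises because the class then builds $U_0$ from one more smooth shock. Post-treatment periods after the first do not change the rate. Corollary 1 gives a necessary growth condition on $T_0$ for a polynomial rate. We do not claim that $T_0\asymp\sqrt{\log N}$ is sufficient.

**Smoother Shocks.** Analyticity does not restore a polynomial rate for fixed $T_0$. Suppose $g_t$ and $\pi$ must have uniformly bounded holomorphic extensions to a complex tube of fixed width, with a bound that $P_0$ meets strictly. In the proof of Theorem 3, we can then take both amplitudes equal to $e^{-Ck}$. The separation becomes $\exp(-C'\sqrt{\log N})$, which is still $N^{-o(1)}$.

**Limitations.** The estimator (6) uses the constants of the class, and we make no claim that it is practical to compute. Theorems 1 and 4 use the common law of the errors to deconvolve $Y_{-1}$. The lower bound lets the shock law vary across periods, as IKM's model does, so it does not cover the stationary submodel. Finally, for $r\ge2$ we leave open whether identification returns when every direction of the initial state enters the pre-treatment outcomes. Theorem 3 applies to those systems in either case.

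## 6 Conclusions

With time-invariant confounders, linear bridge functions give $\sqrt N$ inference in short panels without a distributional model. With autoregressive confounders, the linear regression condition cannot be replaced by smoothness, overlap and rank conditions of the kind in Assumption 2. In that class, the best rate with one confounder is a power of $\log N$, and identification can fail with two.

## References

Arellano, M., R. Blundell and S. Bonhomme (2017). Earnings and consumption dynamics: a nonlinear panel data framework. *Econometrica* 85.

Bahouri, H., J.-Y. Chemin and R. Danchin (2011). *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer.

Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis and M. Uehara (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

Capitao-Miniconi, J., E. Gassiat and L. Lehéricy (2024). Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.

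Carroll, R. J. and P. Hall (1988). Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association* 83.

Deaner, B. (2018). Proxy controls and panel data. arXiv:1810.00283.

D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics* 154.

Evdokimov, K. and H. White (2012). Some extensions of a lemma of Kotlarski. *Econometric Theory* 28.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19.

Gassiat, E., S. Le Corff and L. Lehéricy (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics* 50.

Imbens, G., N. Kallus and X. Mao (2021). Controlling for unmeasured confounding in panel data using minimal bridge functions: from two-way fixed effects to factor models. arXiv:2108.03849.

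Ishimaru, S. (2026). Estimating treatment effects in panel data without parallel trends. arXiv:2601.08281.

Kallus, N., X. Mao and M. Uehara (2021). Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics* 20.

Li, W., W. Miao and E. Tchetgen Tchetgen (2021). Nonparametric inference about mean functionals of nonignorable nonresponse data without identifying the joint distribution. arXiv:2110.05776.

Miao, W., Z. Geng and E. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Robins, J. M. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

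Smucler, E., J. M. Robins and A. Rotnitzky (2025). On the asymptotic validity of confidence sets for linear functionals of solutions to integral equations. arXiv:2502.16673.

Stein, C. (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics.

Tang, G., R. J. A. Little and T. E. Raghunathan (2003). Analysis of multivariate missing data with nonignorable nonresponse. *Biometrika* 90.

## Appendix: Proofs

### A.1 Notation and Supporting Lemmas

Positive constants $c$ and $C$ may change from line to line. For $r=1$, and outside the proof of Theorem 3, they depend only on $(s,\beta,L,T_0)$.

We use the following standard properties of $\|\cdot\|_{(\alpha)}$. They are immediate for $\alpha=0$. For $\alpha>0$ they are properties of the Besov space $B^\alpha_{\infty,\infty}$ (Bahouri, Chemin and Danchin, 2011, Chapter 2).

- Products satisfy $\|uv\|_{(\alpha)}\le C\|u\|_{(\alpha)}\|v\|_{(\alpha)}$.
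- If $u\ge c$ and $\|u\|_{(\alpha)}\le C$, then $\|1/u\|_{(\alpha)}\le C'$.
- An affine change of variables whose linear part and its inverse are bounded changes the norm by a bounded factor.
- Bounds on the derivatives up to an integer order above $\alpha$ bound the norm.

Directly from the definition, a sine or cosine of frequency $\omega$ has norm at most $C(1+|\omega|)^\alpha$.

For $r=1$, Assumption 2 gives $c\le|\rho|\le C$, $q\ge c$ and $\|q\|_{(s)}\le C$. It also gives $f=g\phi$, where $g\ge c$, $\|g\|_{(\beta)}\le C$, and $\phi$ is a normal density with bounded mean and variance in $[c,C]$.

**Lemma 4.** *For $r=1$, we have $p\ge c$ on $[-3,3]$ and $\|p\|_{(T_0\beta)}\le C$.*

*Proof.* The density $p$ is a convolution of $T_0$ densities of the form $g\phi$ just described. So it is at least a constant times a normal density, which gives the lower bound.

Each factor has $\|g\phi\|_{(\beta)}\le C$. For $n\ge4$, it is within $Cn^{-\beta}$ in $L^1$ of $(K_{n/4}g)(K_{n/4}\phi)$, whose spectrum lies in $[-n/2,n/2]$. Hence $\|(I-K_n)(g\phi)\|_1\le Cn^{-\beta}$. Since $(I-K_n)K_{n/2}=0$,
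$$(I-K_n)(u*g\phi)=\{(I-K_{n/2})u\}*\{(I-K_n)(g\phi)\}.$$
Young's inequality gives $\|u*g\phi\|_{(\alpha+\beta)}\le C\|u\|_{(\alpha)}$. Induction completes the proof. ∎

Let $\mathcal B_n$ be the space of real $L^2(\mathbb R)$ functions with spectrum in $[-n,n]$, and let $\Pi_n$ be the orthogonal projection onto it. Define
$$w(x)=\frac{x-\sin x}{x^3}=\frac12\int_0^1(1-u)^2\cos(ux)\,du.$$
Then $w\in\mathcal B_1$, $w(x)\ge c/(1+x^2)$, and every derivative of $1/w$ grows at most polynomially. For $n\ge2$ we have $wK_{n-1}u\in\mathcal B_n$, and therefore
$$\|(I-\Pi_n)(wu)\|_2\le\|w\|_2\,\|u-K_{n-1}u\|_\infty\le Cn^{-\alpha}\|u\|_{(\alpha)}.\tag{7}$$

**Lemma 5.** *Suppose $v\ge c$ and $\|v\|_{(\alpha)}\le C$. For each $n\ge2$ there is $\tau\in\mathcal B_n$ such that*
$$\|\tau\|_2\le C',\qquad \tau v=w+e,\qquad \Pi_ne=0,\qquad \|e\|_2\le C'n^{-\alpha}.$$

*Proof.* This is the Galerkin construction. Let $\tau$ be the orthogonal projection of $w/v$ onto $\mathcal B_n$ in $L^2(v\,dx)$. Orthogonality says that $\Pi_n(\tau v-w)=0$. The weighted norm is equivalent to the usual one, so $\|\tau\|_2\le C'$ and $\|e\|_2\le C'\|(I-\Pi_n)(w/v)\|_2$. Now apply (7) with $u=1/v$. ∎

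**Lemma 6.** *Let $F$ and $G$ be entire, with $G(0)=1$ and $|G|\le B$ on $|z|\le t$. Then*
$$\sup_{|z|\le3t/4}|F|\le B^6\sup_{|z|\le t}|FG|.$$

*Proof.* For $|z|\le3t/4$, subharmonicity bounds $\log|F(z)|$ by the Poisson average over the circle of radius $t$ of
$$\log|FG|-\log B+(\log B-\log|G|).$$
The last term is nonnegative. Its uniform average over the circle is at most $\log B$, because $G(0)=1$. The Poisson kernel is at most $7$, and the claim follows. ∎

Finally, two of our examples use the following density with respect to $\mathcal N(0,1)$:
$$g_\omega(z)\propto1-\frac{e^{\omega^2/2}}{\cosh(\omega^2)}\cos(\omega z).\tag{8}$$
The amplitude is at most $2e^{-\omega^2/2}$, so $\|g_\omega-1\|_{(\beta)}\to0$ as $\omega\to\infty$. The corresponding characteristic function is proportional to $e^{-t^2/2}\{1-\cosh(\omega t)/\cosh(\omega^2)\}$. It has a simple zero at $t=\omega$.

### A.2 Proofs in Section 3

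**Proof of Proposition 1.** Give $\xi_0/\Sigma_0^{1/2}$ the law (8), and put $\omega'=\omega/\Sigma_0^{1/2}$. For large $\omega$, the norm bound holds and the model lies in $\mathcal M_1(s,\beta,L)$. We have $\mathbb E e^{i\omega'\xi_0}=0$ and $\mathbb E[\xi_0e^{i\omega'\xi_0}]\ne0$.

Since $\xi_0$ is independent of the past, $\mathbb E[e^{i\omega'U_0}\mid Y_{\rm pre}]=0$. On the other hand, $U_{-1}$ is Gaussian, so
$$\mathbb E[Y_0(0)e^{i\omega'U_0}]=V_0\,\mathbb E[e^{i\omega'\Gamma_{-1}U_{-1}}]\,\mathbb E[\xi_0e^{i\omega'\xi_0}]\ne0.$$
Given $U_0$, the untreated outcomes are independent of $A$. So (2) and overlap would imply $\mathbb E[\{Y_0(0)-h(Y_{\rm pre})\}e^{i\omega'U_0}]=0$. This contradicts the two preceding facts. ∎

**Proof of Lemma 1.** Write $\delta=d_R(\Phi_P,\Phi_{\tilde P})$. Call an entire function *small* if it is bounded by $\delta e^{CR^2}$ on the polydisc of radius $cR$, for some constants $c$ and $C$.

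All variables below are uniformly sub-Gaussian, also conditionally on $A=0$. Their moment generating functions are therefore entire and bounded by $e^{C(1+|z|^2)}$. Multiplying a small function by one of them gives a small function. By Lemma 6, if an entire function times one of them is small, then the entire function is small.

*Step I: the post-treatment loading.* Put $\lambda=V_1\Gamma_0/V_0$, so that $c\le|\lambda|\le C$. Then $Y_1(0)/\lambda=S_0+\vartheta$, where $\vartheta$ is independent of $(A,(\xi_t,\epsilon_t)_{t\le0})$. For every $t<0$,
$$\operatorname{Cov}(Y_t,Y_1\mid A=0)=\lambda\operatorname{Cov}(Y_t,Y_0\mid A=0).$$
By Cauchy's estimates, these covariances differ by $O(\delta)$ between the two models. By condition 4, $|\operatorname{Cov}(Y_t,Y_0\mid A=0)|\ge c$ under $P$ for some $t<0$. Hence $|\lambda-\tilde\lambda|\le C\delta$.

Let $M$, $E$ and $F$ be the moment generating functions of $S_0\mid A=0$, $\epsilon_0$ and $\vartheta$. Then
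$$G(u,v):=\mathbb E[e^{uY_0+vY_1/\lambda}\mid A=0]=M(u+v)E(u)F(v),$$
and $G-\tilde G$ is small.

*Step II: a fixed disc.* Since $E'(0)=0$, we have Kotlarski's identity
$$M'(v)/M(v)=\partial_uG(0,v)/G(0,v).$$
On a disc of constant radius $t_0$, both $|G(0,v)|$ and $|\tilde G(0,v)|$ are at least $1/2$. On that disc, the two logarithmic derivatives are bounded and differ by at most $\delta e^{CR^2}$. Define $a(t)=\sup_{|z|\le t}|M-\tilde M|$. Integrating from $0$ and exponentiating gives $a(t_0)\le\delta e^{CR^2}$.

*Step III: enlarging the disc.* Let $W(u)=M(2u)\tilde M(u)^2-\tilde M(2u)M(u)^2$. The product of $W$ with $EF\tilde E\tilde F$ is
$$G(u,u)\tilde G(u,0)\tilde G(0,u)-\tilde G(u,u)G(u,0)G(0,u),$$
which is small. So $W$ is small. Moreover,
$$(M-\tilde M)(2u)\,\tilde M(u)^2=W(u)+\tilde M(2u)\,(M+\tilde M)(u)\,(M-\tilde M)(u).$$
Lemma 6 now gives, for $t\le cR$,
$$a(3t/2)\le e^{C(1+t^2)}\{a(t)+\delta e^{CR^2}\}.$$
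Iterate this along $t_l=(3/2)^lt_0$ until $t_l$ exceeds $cR$. There are $O(\log R)$ steps, and $\sum_l(1+t_l^2)=O(R^2)$. Hence $M-\tilde M$ is small.

*Step IV: removing the errors.* From $G(u,0)=M(u)E(u)$, the function $M(E-\tilde E)$ is small, and so is $E-\tilde E$. The errors share one law, so
$$\mathbb E e^{uY_{-1}}=E(u)\int e^{ux}p(x)\,dx,\qquad \mathbb E[(1-A)e^{uY_{-1}+vY_0}]=E(u)E(v)\iint e^{ux+vy}p_{\mathcal C}(x,y)\,dx\,dy.$$
Subtract the same identities for $\tilde P$ and apply Lemma 6, once for each variable. The Laplace transforms of $p-\tilde p$ and $p_{\mathcal C}-\tilde p_{\mathcal C}$ are then small. Restricting to imaginary arguments proves the lemma. ∎

**Proof of Lemma 2.** Write $\Delta=\Delta(P,\tilde P)$. We use finitely many contrasts, whose derivative bounds depend only on the class. We choose $(B_l)$ to cover all of them.

Fix a smooth, even probability density $\zeta$ supported in $[-1,1]$, and define
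$$D(y)=\int\zeta(x)f(y-\rho x)\,dx.$$
This is a smooth probability density with mean $\mathbb E[\eta]$. A change of variables gives $\int\zeta^{(l)}(x)f(y-\rho x)\,dx=\rho^lD^{(l)}(y)$. If $v$ is the variance of the normal factor of $f$, then
$$\log D(y)=-\frac{y^2}{2v}+O(1+|y|),\qquad |D^{(l)}(y)|\le C_l\exp\Big(-\frac{y^2}{2v}+C|y|\Big).\tag{9}$$
Define $\tilde D$ in the same way, and put $\ell=D'/D$ and $\tilde\ell=\tilde D'/\tilde D$.

*Step I: the slope.* Let $Q$ be smooth, with support and derivatives bounded by constants. For $l=1,2$, the function
$$m(x,y)=\frac{Q(y)}{D(y)}\Big\{\zeta^{(l)}(x)-\tilde\rho^{\,l}\zeta(x)\frac{\tilde D^{(l)}(y)}{\tilde D(y)}\Big\}$$
satisfies (5). Evaluating $I_P(m)$ gives
$$\int Q\,(\rho\ell-\tilde\rho\tilde\ell)=O(\Delta),\qquad\int Q\,\{\rho^2(\ell'+\ell^2)-\tilde\rho^2(\tilde\ell'+\tilde\ell^2)\}=O(\Delta).\tag{10}$$
Use the first relation with $Q(\rho\ell+\tilde\rho\tilde\ell)$ in place of $Q$, and subtract it from the second. This yields
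$$\int Q\,(\rho^2\ell'-\tilde\rho^2\tilde\ell')=O(\Delta).$$
Use the first relation with $Q'$ in place of $Q$, and integrate by parts. This yields $\int Q(\rho\ell'-\tilde\rho\tilde\ell')=O(\Delta)$. Eliminating $\tilde\ell'$, we obtain
$$\rho(\rho-\tilde\rho)\int Q\ell'=O(\Delta).$$
Take $Q=\zeta(\cdot/R_0)$. By (9),
$$\int Q\ell'=\int Q''\log D=-R_0/v+O(1),$$
uniformly in $R_0\ge1$. For a large constant $R_0$, this is at most $-1$. Hence $|\rho-\tilde\rho|\le C\Delta$.

*Step II: the mean.* Let $\mu=\tilde{\mathbb E}[\eta]$, and let
$$H(y)=\frac1{\tilde D(y)}\int_y^\infty(z-\mu)\tilde D(z)\,dz$$
be the Stein kernel of $\tilde D$ (Stein, 1986). The integrand has total integral zero, so for $y<0$ we may integrate over the left tail instead. The bounds (9) then give $|H^{(l)}(y)|\le C_le^{C_l|y|}$ for every $l$. Define
$$m(x,y)=\int\zeta(x-z)\Big\{\zeta(z)(y-\tilde\rho z-\mu)+\tilde\rho^{-1}\zeta'(z)H(y-\tilde\rho z)\Big\}\,dz.$$
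This function has the required support and derivative bounds. Because $\int\zeta(x-z)\tilde f(y-\tilde\rho x)\,dx=\tilde D(y-\tilde\rho z)$,
$$\int m(x,y)\tilde f(y-\tilde\rho x)\,dx=\tilde\rho^{-1}\int\partial_z\big\{\zeta(z)\,(H\tilde D)(y-\tilde\rho z)\big\}\,dz=0.$$
So $m$ is a contrast. Substituting $u=x-z$, and using $\int\zeta'=0$ and $\int u\zeta(u)\,du=0$, we also find
$$\int m(x,\tilde\rho x+y)\,dx=y-\mu\quad\text{for every }y.$$
Now $I_P(m)=\int f(y)\int m(x,\rho x+y)\,dx\,dy$. Replacing $\rho$ by $\tilde\rho$ changes this by at most $C|\rho-\tilde\rho|\int f(y)e^{C|y|}dy=O(\Delta)$. Therefore $\mathbb E[\eta]-\mu=I_P(m)+O(\Delta)=O(\Delta)$. ∎

**Proof of Theorem 1.** Apply Lemma 1 for every large $R$. It gives $p=\tilde p$ and $p_{\mathcal C}=\tilde p_{\mathcal C}$ almost everywhere. Since $p>0$, equation (4) implies
$$f(y-\rho x)=\tilde f(y-\tilde\rho x)\,\tilde q(y)/q(y)\quad\text{almost everywhere}.$$
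By (5), $\Delta(P,\tilde P)=0$. Lemma 2, together with (3) and (1), finishes the proof. ∎

**Proof of Theorem 2.** *Step I: a Gaussian reference model.* Let $e_1,\dots,e_r$ be the coordinate vectors. Set $b_t=0$, $\Gamma_t=I$ and $\pi=1/2$. Let the errors be standard normal, and let $\xi_t\sim\mathcal N(0,I)$ for $t>-T_0$.

The first $r-1$ coordinates of the initial state are independent standard normals. Call the first one $S$. The last coordinate is $S+Z$, where $Z$ is another independent standard normal. Take
$$V_{-T_0}=e_1,\qquad V_{-T_0+l}=e_{\min(l,r-1)}\ \ (1\le l<T_0),\qquad V_0=e_r,\qquad V_t=e_{\min(t,r)}\ \ (t\ge1).$$
The rows of $\operatorname{Cov}(Y_{\rm pre},U_0)$ include $e_1+e_r$, $2e_1+e_r$, and $(l+1)e_l$ for $2\le l\le r-1$. So its $r$-th singular value is at least $(3-\sqrt5)/2>1/3$. The eigenvalues of $\Sigma_{-T_0}$ lie between $(3\pm\sqrt5)/2$, and the other conditions are immediate. Thus the reference model lies in $\mathcal M_r(s,\beta,3)$. Sufficiently small changes to $g_{-T_0}$ and $\pi$, in their respective norms, keep it in $\mathcal M_r(s,\beta,4)$.

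Write the last coordinate of $U_0$ as $S+W$. Then $W$ is $Z$ plus an independent $\mathcal N(0,T_0)$ variable. Let $\Xi$ collect the errors and all shock components not involved in $S$ or $W$. It is independent of $(S,W)$. The vector $Y_{\rm pre}$ is a function of $(S,\Xi)$, and all untreated outcomes are functions of $(S,W,\Xi)$. We will change only $\pi$ and the law of $(S,Z)$.

*Step II: lifting trigonometric polynomials.* Put $n=T_0+1$. In the reference model, for real $\lambda$ and $\lambda'$,
$$\mathbb E[e^{i\lambda'S+i\lambda nZ}\mid S,W]=e^{-\lambda^2n(n-1)/2}\,e^{i\lambda'S+i\lambda W}.$$
So conditional expectation maps real trigonometric polynomials in $(S,Z)$, with arbitrary real frequencies, onto those in $(S,W)$.

Fix a large $\omega$, take $g_\omega$ from (8), and let $h(W)=\mathbb E[g_\omega(Z)\mid W]$ in the reference model. Choose a real trigonometric polynomial $g^\sharp$ with
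$$\mathbb E[g^\sharp(S,Z)\mid S,W]=h(W)\sin(\omega(S+W)).$$

*Step III: the two models.* For small $\delta>0$, we specify the density of $(S,Z)$ relative to the reference model, and the assignment rule:
$$P:\quad g_\omega(Z),\qquad \pi(u)=\tfrac12\{1+\delta\sin(\omega u_r)\};$$
$$\tilde P:\quad g_\omega(Z)+\delta g^\sharp(S,Z),\qquad\tilde\pi(u)=\tfrac12.$$
The law of $(S,W)$ under $\tilde P$ is its law under $P$ multiplied by $1+\delta\sin(\omega(S+W))$. Under $P$, the variable $W$ is independent of $S$, and $\mathbb E_Pe^{i\omega W}=0$. So this multiplier has conditional mean one given $S$.

It follows that $\tilde P$ is a probability law, and that $(S,\Xi)$, and hence $Y_{\rm pre}$, has the same law in both models. On the event $A=0$, the two sub-densities of $(S,W,\Xi)$ agree by construction. Subtraction then shows that the laws of $Y_{\rm pre}$ on $A=1$ agree. So the laws of $O$ coincide.

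Let $\varphi$ be the characteristic function of $S+W$ under $P$. It is real and has a simple zero at $\omega$. Therefore
$$\mathbb E_{\tilde P}Y_0(0)-\mathbb E_PY_0(0)=\delta\,\mathbb E_P[(S+W)\sin(\omega(S+W))]=-\delta\varphi'(\omega)\ne0.$$
By (1), the two values of $\gamma^*$ differ. Choosing first $\omega$ large and then $\delta$ small puts both models in $\mathcal M_r(s,\beta,4)$. ∎

### A.3 Proofs in Section 4

**Proof of Theorem 3.** In this proof, constants depend only on $(r,s,\beta,L_0,L)$, and not on $N$, $T_0$ or $T_1$. We write $\mathbb E_i$ for expectation under $P_i$.

*Step I: Gaussian damping.* Put $e=V_0/|V_0|$, and write $e^\top U_0=\sum_{t\le0}c_t^\top\xi_t$, so that $c_0=e$. Let $\xi=(\xi_t)_{t\le0}$. Take $G$ as in Definition 1, independent of all shocks and errors. Let $\mathcal D$ consist of $U_0+G$ and the vector $Y(0)$ of untreated outcomes in all periods.

There is a constant $C_1\ge2$ such that, with $\Lambda=C_1^{T_0}$,
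$$\Lambda^{-1}\le|c_t|\le\Lambda,\qquad\mathbb E_0\Big[|U_0|^2+\sum_{t\le0}Y_t(0)^2\Big]\le\Lambda,\qquad\operatorname{Cov}_0(\xi\mid\mathcal D)\succeq\Lambda^{-1}I.$$
The first two bounds follow from condition 3. For the third, note that the outcomes after period $0$ are functions of $U_1$ and later independent noise. It is therefore enough to condition on $((Y_t(0))_{t\le0},U_0+G,U_1)$. This vector is a constant plus $J\xi$ plus independent Gaussian noise with covariance at least $I/L_0$, where $\|J\|\le C^{T_0}$. So the conditional precision matrix of $\xi$ has norm at most $L_0(1+\|J\|^2)$.

The conditional law of $\xi$ is Gaussian. Hence, for every frequency vector $\omega$,
$$\big|\mathbb E_0[e^{i\omega^\top\xi}\mid\mathcal D]\big|\le\exp\{-|\omega|^2/(2\Lambda)\}.\tag{11}$$

*Step II: the alternative.* Let $B=C_2^{T_0}$, where $C_2$ is a sufficiently large constant. Set
$$k=B\sqrt{\log N},\qquad a=B^{-1}(\Lambda k)^{-\beta},\qquad a'=B^{-1}k^{-s},\qquad\kappa=2^{-T_0-1}a^{T_0}a'.$$
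Write $\theta_t=kc_t^\top\xi_t$ and $Z=e^\top\xi_0$, so that $\sum_{t\le0}\theta_t=ke^\top U_0$. Let $\pi_0$ be the assignment rule of $P_0$. Define $P_1$ by the following changes:
$$g_t\propto1+a\cos\theta_t\ \ (t<0),\qquad g_0=1+a\sin Z\,(\cos\theta_0-\kappa),\qquad\pi_1(u)=\pi_0(u)\{1+a'\cos(ke^\top u)\}.$$
The function $g_0-1$ is odd in $\xi_0$, so $g_0$ needs no normalization.

The choice of amplitudes gives $\|g_t-1\|_{(\beta)}\le C/B$ and $\|\pi_1-\pi_0\|_{(s)}\le C/B$. Given $A=0$, the likelihood ratio of the latent variables is within $CT_0/B$ of one. So the covariance matrix in condition 4 changes by at most $CT_0\Lambda/B$ in norm. Since $L>L_0$, we have $P_1\in\mathcal M_r(s,\beta,L)$ when $C_2$ is large.

*Step III: cancellation.* Consider
$$\mathcal R=\prod_{t<0}(1+a\cos\theta_t),\qquad\mathcal R'=\mathcal R\,g_0\,\Big(1+a'\cos\sum_{t\le0}\theta_t\Big).$$
Expand these as trigonometric polynomials in $(\theta_t)_{t\le0}$, treating $\sin Z$ as a coefficient. The constant term of $\mathcal R$ is one.

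In $\mathcal R'$, a product that contains $\cos\sum_t\theta_t$ has a constant term only if it also contains every $\cos\theta_t$. The constant term of $\cos(\sum_t\theta_t)\prod_{t\le0}\cos\theta_t$ is $2^{-T_0-1}$. So the constant term of $\mathcal R'$ is
$$(1-a\kappa\sin Z)+2^{-T_0-1}a^{T_0+1}a'\sin Z=1.\tag{12}$$

Now expand $\sin Z$ as well. Every remaining term of $\mathcal R$ or $\mathcal R'$ is a multiple of some $e^{i\omega^\top\xi}$ with $|\omega|\ge k/\Lambda-1\ge k/(2\Lambda)$. The absolute values of the coefficients sum to at most $2^{T_0+3}$. By (11), for $C_2$ large,
$$\max\big\{|\mathbb E_0[\mathcal R\mid\mathcal D]-1|,\ |\mathbb E_0[\mathcal R'\mid\mathcal D]-1|\big\}\le2^{T_0+3}e^{-k^2/(8\Lambda^3)}\le N^{-B}.\tag{13}$$

*Step IV: the observed laws.* For any integrable function $h$,
$$\mathbb E_1[(1-A)h(Y(0))]=\frac{\mathbb E_0[\mathcal R'\,\psi(U_0+G)\,h(Y(0))]}{\mathbb E_0\mathcal R},\qquad\mathbb E_1[h(Y_{\rm pre})]=\frac{\mathbb E_0[\mathcal R\,h(Y_{\rm pre})]}{\mathbb E_0\mathcal R}.$$
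Condition on $\mathcal D$ and apply (13). Each expression differs from its value under $P_0$ by at most $4N^{-B}\mathbb E_0|h|$. The law of $Y_{\rm pre}$ on $A=1$ is obtained by subtraction. So the two laws of $O$ are within $12N^{-B}$ in total variation, and the laws of the samples are within $12N^{1-B}\le1/N$.

*Step V: the targets.* For $t<0$, the density of $\xi_t$ is even under both models. Hence
$$\mathbb E_1Y_0(0)-\mathbb E_0Y_0(0)=|V_0|\,\mathbb E_1Z.$$
Let $v=e^\top\Sigma_0e\in[1/L_0,L_0]$. The identity $\mathbb E_0[Z\sin(\lambda Z)]=\lambda ve^{-\lambda^2v/2}$, applied with $\lambda=1$ and $\lambda=k\pm1$, gives
$$\mathbb E_1Z=-a\kappa\,ve^{-v/2}+O(N^{-B}).$$
By Step IV, $\mathbb P(A=1)$ changes by $O(N^{-B})$ and $\mathbb E[(1-A)Y_0]$ changes by $O(\Lambda N^{-B})$. Also $|\gamma^*(P_0)|\le L_0\Lambda$. So (1) yields
$$|\gamma^*(P_1)-\gamma^*(P_0)|\ge c\,a\kappa-C\Lambda N^{-B}.$$
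Since $2\le\Lambda\le B$, there is a constant $C_3$, depending only on $s$ and $\beta$, such that
$$a\kappa\ge B^{-C_3T_0}(\log N)^{-\nu/2}\ge N^{-C_3T_0\log B-\nu/2}.$$
As $C_2\to\infty$, the ratio $B/(T_0\log B)$ tends to infinity uniformly in $T_0\ge1$. So for $C_2$ large, the separation is at least $ca\kappa/2$. Finally, $B^{-C_3T_0}=\exp(-C_3T_0^2\log C_2)$, which gives the stated bound. ∎

**Proof of Corollary 1.** The first statement is Le Cam's two-point argument. The events $\{|\hat\gamma-\gamma^*(P_i)|<\delta_N/2\}$ are disjoint, so the two error probabilities sum to at least $1-1/N\ge2/3$.

For the second statement, under $P_0$ the interval covers $\gamma^*(P_0)$ with probability at least $1-\alpha_0$. It covers $\gamma^*(P_1)$ with probability at least $1-\alpha_0-1/N$. A union bound gives the claim.

The third statement follows from $-\log\delta_N=O(T_0^2+T_0\log\log N)$. ∎

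**Proof of Lemma 3.** Let $m$ be a contrast for $\tilde P$. Put $\alpha=T_0\beta$, so that $\nu=\alpha+\beta+s$. Call a quantity *negligible* if it is $O(k^{-l})$ for every $l$, uniformly over models and contrasts.

*Step I: a nearly band-limited test function.* Let $n=k/4$ and $n'=\theta n$. The constant $\theta\in(0,1]$ is chosen so that $2n'|\rho|\le n/2$ throughout the class.

Add to $p$ a fixed smooth nonnegative function that vanishes on $[-2,2]$ and equals one outside $[-3,3]$. By Lemma 4, the result $p^\circ$ satisfies $p^\circ\ge c$ and $\|p^\circ\|_{(\alpha)}\le C$. Lemma 5 gives $\tau\in\mathcal B_n$ and $\sigma\in\mathcal B_{n'}$, both bounded in $L^2$, with
$$\tau p^\circ=w+e_1,\qquad\Pi_ne_1=0,\qquad\|e_1\|_2\le Ck^{-\alpha},$$
$$\sigma q=w+e_2,\qquad\Pi_{n'}e_2=0,\qquad\|e_2\|_2\le Ck^{-s}.$$

Let $\chi$ be a smooth cutoff that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. With $y_k=(\log k)^{2/3}$, define
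$$M(x,y)=\frac{m(x,y)\chi(y/y_k)}{w(x)w(y)},\qquad\Psi(x,y)=M(x,y)\tau(x)\sigma(y).$$
The Gaussian tails of $f$ give
$$\iint M(x,y)w(x)w(y)f(y-\rho x)\,dx\,dy=I_P(m)+\text{negligible}.\tag{14}$$
The derivatives of $M$ of order $l$ are bounded by $C_le^{C_l|y|}$, and they vanish unless $|x|\le2$ and $|y|\le2y_k$. So their supremum and $L^1$ norms are at most $C_lk$. In particular, $|\mathcal FM(\omega)|\le C_lk(1+|\omega|)^{-l}$.

The transform of $\tau(x)\sigma(y)$ is supported in $[-k/4,k/4]^2$ and has $L^1$ norm at most $Ck$. It follows that $\|\mathcal F\Psi\|_1\le Ck^2$, and that $\mathcal F\Psi$ has negligible mass outside $[-k,k]^2$. The transforms of $p_{\mathcal C}$ and $\tilde p_{\mathcal C}$ are bounded by one. Fourier inversion and the hypothesis therefore show that
$$\iint\Psi\,(p_{\mathcal C}-\tilde p_{\mathcal C})\quad\text{is negligible}.\tag{15}$$

*Step II: a product bound.* Suppose $\Pi_ne=0$ and $\|e\|_2\le Ck^{-\alpha}$. Suppose also that $u=u_1+u_2$, with $u_1\in\mathcal B_{2n'}$, $\|u_1\|_2\le C$ and $\|u_2\|_2\le Ck^{-s}$. We claim that
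$$\Big|\iint M(x,y)f(y-\rho x)\,e(x)u(y)\,dx\,dy\Big|\le Ck^{-\nu},\tag{16}$$
and that the same holds with $(\tilde f,\tilde\rho)$ in place of $(f,\rho)$.

Consider $u_2$ first. For fixed $y$, write $f=g\phi$. Each derivative of $x\mapsto M(x,y)\phi(y-\rho x)/w(x)$ is bounded by a constant times $e^{-cy^2}$. Hence $x\mapsto M(x,y)f(y-\rho x)/w(x)$ has $(\beta)$-norm at most $Ce^{-cy^2}$. Since $\Pi_ne=0$, inequality (7) gives
$$\Big|\int M(x,y)f(y-\rho x)e(x)\,dx\Big|\le Ck^{-\alpha-\beta}e^{-cy^2}.$$
By Cauchy–Schwarz, the integral of this against $|u_2|$ is at most $Ck^{-\nu}$.

For $u_1$, substitute $y=\rho x+z$ and fix $z$. The function $x\mapsto e(x)u_1(\rho x+z)$ has $L^1$ norm at most $C$. Its transform vanishes on $(-n/2,n/2)$, by the choice of $n'$. The transform of $x\mapsto M(x,\rho x+z)$ is bounded by $C_lk(1+|\omega|)^{-l}$, uniformly in $z$. So the integral of the product of these two functions is negligible, uniformly in $z$. Integrating against $f(z)$ proves (16).

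*Step III: evaluation under $P$.* Since $p=p^\circ$ on $[-2,2]$,
$$\iint\Psi p_{\mathcal C}=\iint M(x,y)f(y-\rho x)\,(w+e_1)(x)\,(w+e_2)(y)\,dx\,dy.$$
The terms that contain $e_1$ are $O(k^{-\nu})$, by (16) with $u_1=w$ and $u_2=e_2$.

The term with $w(x)e_2(y)$ equals $\int He_2$, where
$$H(y)=|\rho|^{-1}\int M\Big(\frac{y-z}\rho,y\Big)\,w\Big(\frac{y-z}\rho\Big)f(z)\,dz.$$
Differentiating under the integral gives $|H^{(l)}(y)|\le C_le^{-cy^2}$ for every $l$. So $\|(I-\Pi_{n'})H\|_2$ is negligible, and hence so is $\int He_2$. The remaining term is (14). Thus
$$\iint\Psi p_{\mathcal C}=I_P(m)+O(k^{-\nu}).\tag{17}$$

*Step IV: evaluation under $\tilde P$.* Put $d=\tilde p-p$. On $[-2,2]$,
$$\tau\tilde p=w+\tilde e_1+\tau K_kd,\qquad\tilde e_1=e_1+\tau\,(I-K_k)d.$$
By hypothesis, $\|K_kd\|_\infty\le Cke^{-k}$, so the last term contributes a negligible amount.

The transform of $(I-K_k)d$ vanishes on $(-k/2,k/2)$, and $\tau\in\mathcal B_{k/4}$. Hence $\Pi_n\tilde e_1=0$. Lemma 4 gives $\|(I-K_k)d\|_\infty\le Ck^{-\alpha}$, so $\|\tilde e_1\|_2\le Ck^{-\alpha}$. Next,
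$$\sigma\tilde q=\sigma K_{n'}\tilde q+\sigma(I-K_{n'})\tilde q$$
is a decomposition of the kind required in Step II. We have
$$\iint\Psi\tilde p_{\mathcal C}=\iint M(x,y)\tilde f(y-\tilde\rho x)\,(w+\tilde e_1)(x)\,(\sigma\tilde q)(y)\,dx\,dy+\text{negligible}.$$
The term with $w(x)$ is exactly zero, by (5). The term with $\tilde e_1$ is $O(k^{-\nu})$, by (16). Combining this with (15) and (17) gives $|I_P(m)|\le Ck^{-\nu}$. ∎

**Proof of Theorem 4.** By Cauchy's formula, $d_R(\hat\Phi,\Phi_P)$ is at most $2^{T_0+2}$ times the average of $|\hat\Phi-\Phi_P|$ over the torus of radius $2R$. At each point of that torus, the sub-Gaussian bounds give $\mathbb E|\hat\Phi-\Phi_P|\le N^{-1/2}e^{C(1+R^2)}$.

Choose $c_1$ so that both $e^{CR^2}$ and $e^{C_0R^2}$ are at most $N^{1/8}$. By Markov's inequality, $d_R(\hat\Phi,\Phi_P)\le N^{-1/4}$ outside an event of probability at most $CN^{-1/8}$. When this bound holds, the definition of $\hat P$ gives
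$$d_R(\Phi_P,\Phi_{\hat P})\le3N^{-1/4}.\tag{18}$$

Let $k=R/C_0$. For large $N$, Lemma 1 bounds the two Fourier differences in Lemma 3 by $3N^{-1/8}\le e^{-k}$. Lemmas 3 and 2 then show that $\rho$ and $\mathbb E[\eta]$ differ by at most $Ck^{-\nu}$ between $P$ and $\hat P$.

By (18) and Cauchy's estimates, the quantities $\mathbb E[Y_{-1}]$, $\mathbb E[(1-A)Y_0]$ and $\mathbb P(A=1)$ differ by $O(N^{-1/4})$. Equations (3) and (1) give $|\hat\gamma-\gamma^*|\le C(\log N)^{-\nu/2}$. Enlarging $C$ covers the remaining values of $N$. ∎

**Proof of Corollary 2.** For fixed numbers of periods, $\gamma^*$ is bounded on the class, and so is the estimator (6). For $r=1$, the upper bound therefore follows from Theorem 4. The lower bound follows from Corollary 1, applied to the Gaussian design of Section 2.1 with $L_0=3$. For $r\ge2$, the estimator $\hat\gamma=0$ has bounded risk, and Theorem 2 bounds the minimax risk away from zero. ∎
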